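\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{imptheorem}[theorem]{Imported Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}

\renewcommand{\vec}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Provably fewer samples for many iterations of $k$-means\\ via reuse of a uniform sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lloyd's algorithm for $k$-means clustering reads the whole data set in every iteration.
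Chen et al.\ [arXiv:2504.20982] showed that, for balanced clusters, one iteration can be approximated to error $\varepsilon$ from $\tilde O(k\phi/\varepsilon^2)$ uniform samples, where $\phi$ is the within-cluster variance.
Their guarantee needs a new sample in each iteration, so $T$ iterations cost $T$ times as much.
We give a randomized algorithm that meets the same guarantee in each of $T$ adaptively chosen iterations, using $\tilde O(\sqrt T\,k\phi/\varepsilon^2)$ uniform samples in total.
The bound does not depend on the dimension, the number of points, or the diameter of the data.
We also prove that it is optimal for adaptively chosen centers in high dimension, up to logarithmic factors, even among quantum algorithms with superposition access to the data.
The saving comes from measuring each cluster at several noise levels and denoising the differences between levels with a small pilot sample.
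\end{abstract}

\section{Introduction}

Given points $\vec v_1,\dots,\vec v_n\in\R^d$, the $k$-means problem asks for centers with small cost
\[
\mathcal L(\vec c_1,\dots,\vec c_k)=\frac1n\sum_{i\in[n]}\min_{j\in[k]}\|\vec v_i-\vec c_j\|^2 .
\]
The usual heuristic is Lloyd's algorithm \cite{Llo82}.
An iteration starts from centers $\vec c_1^0,\dots,\vec c_k^0$, forms the cluster $C_j^0\subseteq[n]$ of points nearest to $\vec c_j^0$, and returns the mean $\vec c_j$ of each cluster.
These means are the input to the next iteration.

Let $p_j=|C_j^0|/n$, and let $\sigma_j^2=|C_j^0|^{-1}\sum_{i\in C_j^0}\|\vec v_i-\vec c_j\|^2$.
We call an iteration \emph{$(\phi,k_C)$-admissible} if $\sum_jp_j\sigma_j^2\le\phi$ and $\min_jp_j\ge1/k_C$.
Clusters are \emph{balanced} when $k_C=\Theta(k)$.
An approximate iteration should return centers $\widehat{\vec c}_j$ that satisfy one of the guarantees
\begin{align}
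\textstyle\sum_{j\in[k]}p_j\|\vec c_j-\widehat{\vec c}_j\|^2&\le\varepsilon^2,\label{eq:weighted}\\
\textstyle\max_{j\in[k]}\|\vec c_j-\widehat{\vec c}_j\|&\le\varepsilon.\label{eq:max}
\end{align}
This paper asks how many data points must be read to meet such a guarantee in every one of $T$ iterations.
In the introduction we assume $\varepsilon^2\le\phi$.

\subsection{Prior Work}

Quantum and quantum-inspired algorithms for one approximate iteration appear in \cite{KLLP19,CDLT25}, with costs that depend on the norms of the data points.
Chen et al.\ \cite{CRS25} replaced these norms by $\phi$.
Their main theorem (Theorem 2.1 there) states that a Lloyd step on a uniform batch of size
\begin{equation}\label{eq:source}
O\Big(k_C\Big(\frac{\phi}{\varepsilon^2\delta}+\log\frac k\delta\Big)\Big)
\end{equation}
satisfies \eqref{eq:weighted} with probability $1-\delta$.
Repetition turns $1/\delta$ into $\log(1/\delta)$, and another factor $k_C$ gives \eqref{eq:max}.
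For balanced clusters they also obtain \eqref{eq:max} from $\tilde O(k^{5/2}\sqrt d(\sqrt\phi/\varepsilon+\sqrt d))$ quantum queries.
All of these costs are paid again in each iteration.
The same is true of the usual mini-batch methods \cite{Scu10,Sch23}.
Coresets, including those obtained by uniform sampling \cite{CK26}, can be reused, but their guarantees concern the cost function rather than the update.

Reuse of a sample is the subject of adaptive data analysis.
Through differential privacy, $T$ adaptively chosen \emph{scalar} queries can be answered with a number of samples that grows like $\sqrt T$ \cite{DFH15,BNS16,FS17,JLN20}, and this growth is necessary \cite{HU14,SU15}; see \cite{GLL26} for recent progress.
Treating the coordinates of the centers as separate queries puts a factor of at least $\sqrt d$ into these bounds.
Private versions of Lloyd's algorithm \cite{BDMN05} also depend on the dimension, as does private mean estimation when the covariance is unknown \cite{GLS26}.
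To our knowledge, no earlier result is sublinear in $T$ while keeping the dimension-free, variance-dependent form of \eqref{eq:source}.

We use several known ideas.
The analysis of a reused sample through its posterior distribution is due to Jung et al.\ \cite{JLN20}.
Denoising a Gaussian measurement by projection onto a polytope is the mechanism of Nikolov, Talwar and Zhang \cite{NTZ13}, which is combined with chaining in \cite{BBNS19}.
Our pilot sample plays the part of the public data in \cite{BCM20}, and our telescoping sum resembles multilevel Monte Carlo \cite{Gil08}.
We locate a cluster by privately choosing a small ball, a task studied in \cite{NSV16}, using the exponential mechanism \cite{MT07}.
We handle heavy tails by slicing into shells, as is common in quantum mean estimation \cite{CHJ22}.
The lower bound combines interactive fingerprinting and one-time pads \cite{Tar08,HU14,SU15} with the polynomial method \cite{BBC01}.
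Fingerprinting has been used against algorithms that receive copies of a quantum state \cite{HLHP24}; here the algorithm may query the data in superposition at any time.

\subsection{Outline and Contributions}

We consider $T$ \emph{rounds}.
In each round a \emph{caller} submits initial centers and receives approximate updated centers.
The caller may know the data and may use all earlier answers.
This covers Lloyd's algorithm, damped updates, and restarts or swaps guided by earlier results.

\paragraph{1. Randomized Algorithm with Sample Reuse:}
In Section~\ref{sec:alg} we give an algorithm that draws
\[
\tilde O\big(\sqrt T\,k_C\phi/\varepsilon^2\big)\text{ uniform samples in total}
\]
and satisfies \eqref{eq:weighted} in every admissible round.
Applying \eqref{eq:source} in each round gives $T$ in place of $\sqrt T$.
Our guarantee in fact holds cluster by cluster: $\tilde O(b\sqrt T)$ samples estimate each center, in each round, as accurately as a fresh batch of size $b$ would.

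\paragraph{2. Quantum and Classical Lower Bounds:}
In Section~\ref{sec:lower} we show that $\Omega(\sqrt T\,k\phi/\varepsilon^2)$ queries are needed for \eqref{eq:weighted} in high dimension, even by a quantum algorithm and with clusters of equal size.
For classical algorithms we match the upper bounds, up to logarithmic factors, for every $k_C$ and for both guarantees.

\paragraph{3. Complexity Comparison:}
Table~\ref{tab} collects the bounds.
For a complete run, suppose the clusters stay balanced and the starting cost is at most $\mathcal L_0$.
Then $T=O(\mathcal L_0/\varepsilon^2)$ iterations reach an $\varepsilon$-approximate fixed point, and our algorithm reads $\tilde O(k\mathcal L_0^{3/2}/\varepsilon^3)$ points (Corollary~\ref{cor:run}).
For this many iterations, the classical bound of \cite{CRS25} is $\tilde O(k\mathcal L_0^2/\varepsilon^4)$.
Their quantum bound is at least $k^{5/2}\sqrt d\,\mathcal L_0^{3/2}/\varepsilon^3$, so up to logarithms our classical bound is below both.

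\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Guarantee & \cite{CRS25}, $T$ times & This paper & Lower bound (this paper)\\\hline
\eqref{eq:weighted} & $\tilde O(Tk\phi/\varepsilon^2)$ & $\tilde O(\sqrt Tk\phi/\varepsilon^2)$ & $\Omega(\sqrt Tk\phi/\varepsilon^2)$, quantum\\\hline
\eqref{eq:max} & $\tilde O(Tk^2\phi/\varepsilon^2)$ & $\tilde O(\sqrt Tk^2\phi/\varepsilon^2)$ & $\Omega(\sqrt Tk^2\phi/\varepsilon^2)$, classical\\\hline
\end{tabular}
\caption{Total number of data queries for $T$ adaptive rounds with balanced clusters. One query returns a whole point. The upper bounds are classical.}
\label{tab}
\end{table}

\subsection{The difficulty in reusing a batch}

The proof of \eqref{eq:source} needs the batch to be independent of the initial centers.
Without independence the conclusion can fail in the second round.

\begin{example}
Let $4$ divide $n$, and let $\vec v_i=(s_i,\vec e_i)\in\R^{1+n}$, where half of the $s_i$ equal $1$ and the rest equal $-1$.
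Fix a batch of at most $n/4$ indices.
The batch means from the first round reveal these indices.
The caller picks $\vec w\in\{\pm1\}^n$ with $w_i=s_i$ on the batch, such that each of the four patterns $(s_i,w_i)$ occurs $n/4$ times, and submits the centers $(0,\pm\vec w)$.
This round is $(2,2)$-admissible.
Both true means have first coordinate $0$, but every batch mean has first coordinate $\pm1$.
\end{example}

Adding noise to the answers limits what the caller learns, but it creates a conflict.
Large noise spoils the answer, while small noise allows a large bias.
We resolve this with independent pools of samples, where pool $r$ has noise proportional to $2^r$ and hence bias proportional to $2^{-r}$.
We show that the bias lies close to $2^{-r}$ times a known polytope with few vertices.
Projecting the \emph{difference} of two consecutive measurements onto this small polytope leaves a squared error proportional to $2^r\cdot2^{-r}$, which is the same at every level.
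The differences add up to the last level, where the bias is negligible.

\subsection{Notation and conventions}

Logarithms are natural, and norms are Euclidean.
In our bounds, $\tilde O$ hides powers of the logarithms of $T$, $1/\delta$ and the accuracy and cluster parameters, but never of $n$ or $d$.
For $A\subseteq[n]$ and a function $f$ on $[n]$, put $p(A)=|A|/n$ and $P[f]=\frac1n\sum_if(i)$.
More generally, $Q[f]$ is the mean of $f$ under a distribution $Q$.
The point of a closed convex set $K$ nearest to $\vec z$ is $\proj(\vec z,K)$.
Ties between centers are broken by a fixed rule, and we suppress the index of the round.

\section{Sample-reuse algorithm}\label{sec:alg}

The algorithm takes $k$, $T$, a failure probability $\delta\in(0,1)$, and an effective batch size $b\ge2$.
Let $L$ be the least positive integer with $4^L\ge2^{24}(L+1)^3b$, and set
\begin{equation}\label{eq:params}
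\tau=4^{-L},\qquad \Lambda=5\log\frac{kT}{\tau\delta},\qquad
m=\Big\lceil\frac{20\Lambda}{\tau}\Big\rceil+1,\qquad
N=\Big\lceil\frac{60\Lambda^{3/2}\sqrt T}{\tau}\Big\rceil .
\end{equation}
Before the first round it draws a \emph{pilot} $Y\in[n]^m$ and \emph{pools} $S_0,\dots,S_L\in[n]^N$, with all entries independent and uniform, and reads these points.
It reads nothing afterwards.
Let $P_r$ be the empirical distribution of $S_r$.
We call the $\vec v_y$ with $y\in Y$ \emph{pilot points}.

\paragraph{Balls.}
For each ordered pair $\vec a,\vec a'$ of pilot points, take the closed ball with center $\vec a$ and radius $\|\vec a-\vec a'\|$.
List these as $B_1,\dots,B_{m^2}$ by nondecreasing radius.
Append $B_{m^2+1}=\R^d$, and declare its center to be the first pilot point.
For a cluster $C$ and a distribution $Q$ on $[n]$, define
\[
\chi_l(i)=\Ind_C(i)\big(\Ind[\vec v_i\in B_l]-\tfrac12\big),\qquad
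\loss_l(Q)=\max\Big\{0,\,-Q[\chi_l],\,\max_{l'<l}Q[\chi_{l'}]\Big\}.
\]
The loss is zero for the first $l$ with $Q[\chi_l]\ge0$, and such an $l$ always exists.

\paragraph{Pieces.}
For a pilot point $\vec a$ and $s\in\mathbb Z$, define a shell and a map into $\R^{1+d}$ by
\[
H_{\vec a,s}=\{i:2^{s-1}<\|\vec v_i-\vec a\|\le2^s\},\qquad
\psi_{\vec a,s}(i)=\tfrac12\big(1,\,2^{-s}(\vec v_i-\vec a)\big)\,\Ind[i\in H_{\vec a,s}].
\]
Let $\psi_*$ be the constant map $\frac12(1,\vec0)$.
The \emph{pieces} of a cluster $C$ with anchor $\vec a$ are $(C,\psi_*)$ and the pairs $(C\cap H_{\vec a,s},\psi_{\vec a,s})$ for the at most $m$ shells that meet $Y$.
Each of these maps $\psi$ has $\|\psi(i)\|^2\le1/2$, and we associate with it the polytope
\[
K_\psi=\operatorname{conv}\{\pm\psi(y):y\in Y\}.
\]

\begin{alg}[Multilevel estimate of ${P[\Ind_A\psi]}$ for a piece $(A,\psi)$]\label{alg:piece}\leavevmode
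\begin{enumerate}[nosep]
\item For $r=0,\dots,L$, set $\vec z_r=P_r[\Ind_A\psi]+\bm\xi_r$, with fresh noise $\bm\xi_r\sim\mathcal N\big(\vec0,\frac{4^r\tau^2}{2\Lambda}\vec I\big)$. Set $\vec z_{-1}=\vec0$.
\item Let $\tilde q$ be twice the first coordinate of $\vec z_0$. If $\tilde q<20\tau$, return $\vec0$.
\item Return $\sum_{r=0}^L\proj\big(\vec z_r-\vec z_{r-1},\,2^{1-r}\tilde q\,K_\psi\big)$.
\end{enumerate}
\end{alg}

\begin{alg}[Sample-reuse $k$-means (one round)]\label{alg:round}
Given $\vec c_1^0,\dots,\vec c_k^0$, assign the stored points to their nearest centers. Then, for each $C=C_j^0$:
\begin{enumerate}[nosep]
\item Draw $l$ with probability proportional to $\exp(-\Lambda\loss_l(P_0)/\tau)$. The anchor $\vec a$ is the center of $B_l$.
\item Run Algorithm~\ref{alg:piece} on $(C,\psi_*)$. Let $\widehat p_j$ be twice the first coordinate of the result.
\item Run Algorithm~\ref{alg:piece} on each piece $(C\cap H_{\vec a,s},\psi_{\vec a,s})$, and let $\vec x_s$ be the last $d$ coordinates of the result. Set $\widehat{\vec g}=\sum_s2^{s+1}\vec x_s$.
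\item Output $\widehat p_j$ and $\widehat{\vec c}_j=\vec a+\widehat{\vec g}/\widehat p_j$. (If $\widehat p_j\le0$, take $\widehat{\vec c}_j=\vec c_j^0$.)
\end{enumerate}
\end{alg}

\subsection{Main results}

\begin{theorem}\label{thm:main}
Over $T$ rounds, Algorithm~\ref{alg:round} uses
\[
O\Big(b\sqrt T\,\log^4(b)\,\log^{3/2}\frac{bkT}{\delta}\Big)
\]
uniform samples in total.
For every data set and every caller, with probability at least $1-\delta$, in all $T$ rounds and for all $j$ with $p_j\ge1/b$,
\[
\|\vec c_j-\widehat{\vec c}_j\|^2\le\frac{\sigma_j^2}{b\,p_j}
\qquad\text{and}\qquad|\widehat p_j-p_j|\le\frac{p_j}2 .
\]
\end{theorem}

The quantity $\sigma_j^2/(bp_j)$ is the mean squared error of an average of $bp_j$ fresh points from cluster $j$.
The guarantees of \cite{CRS25} follow for all rounds at once.

\begin{corollary}\label{cor:main}
If $b\ge k_C\max\{\phi/\varepsilon^2,1\}$, then with probability at least $1-\delta$ every $(\phi,k_C)$-admissible round satisfies \eqref{eq:weighted}.
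If $b\ge k_C\max\{k_C\phi/\varepsilon^2,1\}$, the same holds for \eqref{eq:max}.
\end{corollary}

\begin{remark}
As in \cite{CRS25}, the cost is the number of points read, and each output is compared with the exact update from the same initial centers.
We do not save arithmetic: every round labels all stored points and solves polynomially many convex quadratic programs.
For $T=1$ the mini-batch bound has fewer logarithmic factors than ours.
We have not optimized logarithms or constants.
\end{remark}

\subsection{Proofs}

Put $Z=kT/(\tau\delta)\ge2^{24}$.
Then $e^{-\Lambda}=Z^{-5}$ and $m\le105\log(Z)/\tau\le Z^{3/2}$.
It follows that
\begin{equation}\label{eq:budget}
5kTm^2e^{-\Lambda}\le\delta,\qquad 2(m+1)e^{-\Lambda}\le\tfrac12,\qquad L+1\le1/\tau\le m/20 .
\end{equation}
Lemmas~\ref{lem:pilot} and~\ref{lem:pools} describe two events of high probability.
The rest of the proof is deterministic on their intersection.

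\subsubsection{The pilot}

The properties below hold for all subsets of the data at once, so the pilot need not be hidden from the caller.
The third rests on a margin bound, which we prove by the PAC-Bayes method of \cite{LS02}; see \cite{AHMW26} for related results on nets with a margin.

\begin{lemma}\label{lem:pilot}
With probability at least $1-m^2e^{-\Lambda}$, the following hold.
\begin{enumerate}[label=(P\arabic*)]
\item If $p(G)\ge\tau$, then some point of $\{\vec v_i:i\in G\}$ is within the diameter of this set from a pilot point.
\item If $\vec a$ is a pilot point, $I\subseteq\R$ is an interval, and $G=\{i:\|\vec v_i-\vec a\|\in I\}$ has $p(G)\ge\tau$, then $G$ meets $Y$.
\item Let $\vec a$ be a pilot point, let $A\subseteq H_{\vec a,s}$ have $q=p(A)\ge\tau$, and let $\psi=\psi_{\vec a,s}$. If $|f|\le\Ind_A$, then $P[f\psi]$ is within distance $2\sqrt{q\tau}$ of $qK_\psi$.
\end{enumerate}
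\end{lemma}

The conclusion of (P3) also holds for $\psi_*$ and any $A$, since $P[f\psi_*]\in qK_{\psi_*}$.

\begin{proof}
\emph{(P1).}
Around each $\vec v_i$ take the smallest closed ball containing at least $\tau n$ data points.
It misses the pilot with probability at most $e^{-m\tau}\le e^{-\Lambda}$.
By Markov's inequality, fewer than $\tau n$ of these balls miss the pilot, except with probability $e^{-\Lambda}/\tau$.
Then $G$ has an index whose ball contains a pilot point.
The radius of that ball is at most the stated diameter.

For the other two properties, condition on one entry of $Y$, with point $\vec a$, and use the remaining $m-1$ entries.
At the end we take a union bound over the $m$ entries.

\emph{(P2).}
Sort $[n]$ by distance from $\vec a$, and cut the list into consecutive blocks of length $\lceil\tau n/2\rceil$, discarding a shorter last block.
There are at most $2/\tau$ blocks, and each misses $Y$ with probability at most $e^{-(m-1)\tau/2}\le e^{-\Lambda}$.
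The set $G$ is a run of at least $\lceil\tau n\rceil\ge2\lceil\tau n/2\rceil-1$ consecutive indices, so it contains a block.

\emph{(P3).}
At most $1/\tau$ shells around $\vec a$ have mass at least $\tau$.
Fix one, with map $\psi$, and define
\[
h(\vec w)=\max_{y\in Y}|\ip{\vec w}{\psi(y)}|,\qquad
E(\vec w)=p\big(\{i:|\ip{\vec w}{\psi(i)}|>h(\vec w)\}\big).
\]
If $E(\vec w)>x$, then $Y$ misses the $\lceil xn\rceil$ indices with the largest values of $|\ip{\vec w}{\psi(i)}|$.
Hence $\Pr(E(\vec w)>x)\le e^{-(m-1)x}$ for fixed $\vec w$, and so $\EE_Ye^{(m-1)E(\vec w)/2}\le2$.
Let $\vec g\sim\mathcal N(\vec0,\vec I)$.
By Fubini's theorem and Markov's inequality, except with probability $2e^{-\Lambda}$ over $Y$,
\begin{equation}\label{eq:pac}
\EE_{\vec g}\,e^{(m-1)E(\vec g)/2}\le e^\Lambda .
\end{equation}

Assume \eqref{eq:pac}.
Take any unit vector $\vec u$ and any $\theta\in(0,1]$, and put $\lambda=2\sqrt{2\Lambda}/\theta$.
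Lemma~\ref{lem:shift} gives
\[
\tfrac{m-1}2\,\EE_{\vec g}E(\lambda\vec u+\vec g)\le\lambda^2/2+\Lambda\le5\Lambda/\theta^2 .
\]
Suppose $|\ip{\vec u}{\psi(i)}|>h(\vec u)+\theta$.
With probability at least $1-2(m+1)e^{-\Lambda}\ge1/2$, both $|\ip{\vec g}{\psi(i)}|$ and $h(\vec g)$ are at most $\sqrt{2\Lambda}$.
In that case $i$ is counted in $E(\lambda\vec u+\vec g)$.
Therefore
\[
p\big(\{i:|\ip{\vec u}{\psi(i)}|>h(\vec u)+\theta\}\big)\le2\,\EE_{\vec g}E(\lambda\vec u+\vec g)\le\frac{20\Lambda}{(m-1)\theta^2}\le\frac{\tau}{\theta^2}.
\]
For $|f|\le\Ind_A$ we conclude that
\[
\ip{\vec u}{P[f\psi]}-q\,h(\vec u)\le P\big[\Ind_A\big(|\ip{\vec u}{\psi}|-h(\vec u)\big)_+\big]
\le\int_0^1\min\{q,\tau/\theta^2\}\,d\theta\le2\sqrt{q\tau}.
\]
Since $qh$ is the support function of $qK_\psi$ and $\vec u$ was arbitrary, this proves (P3).

The total failure probability is at most $(1+2m+2m)e^{-\Lambda}/\tau\le m^2e^{-\Lambda}$.
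\end{proof}

\subsubsection{The pools}

The next lemma says that each measurement is the exact answer for a slightly reweighted data set, plus an error that is small in the pilot directions.

\begin{lemma}\label{lem:pools}
Fix the pilot.
With probability at least $1-4kTm^2e^{-\Lambda}$, there are weights $w_0,\dots,w_L:[n]\to\R$ with $|w_r-1|\le2^{-r}/9$ such that the following hold for every cluster of every round.
\begin{enumerate}[label=(S\arabic*)]
\item For each piece $(A,\psi)$ and each $r$, the vector $\bm\omega_r=\vec z_r-P[w_r\Ind_A\psi]$ satisfies $|\ip{\vec u}{\bm\omega_r}|\le2^{r+1}\tau$ for all $\vec u\in K_\psi\cup\{\vec e_1\}$.
\item The chosen index $l$ satisfies $P[w_0\chi_l]\ge-2\tau$, and $P[w_0\chi_{l'}]\le2\tau$ for all $l'<l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the caller's random coins.
Let the transcript $\Pi$ consist of all chosen indices $l$ and all measurements $\vec z_r$.
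It determines all centers, clusters, pieces and outputs.

\emph{Privacy of each pool.}
We use Imported Theorem~\ref{thm:dp}.
Fix every pool other than $S_r$, and change one entry of $S_r$ from $i$ to $i'$.
In a given round, an index lies in at most two pieces.
The concatenation of that round's vectors $P_r[\Ind_A\psi]$ therefore moves by at most $2/N$.
So the measurements of all rounds together have zCDP parameter at most
\[
T\cdot\frac{4\Lambda}{4^rN^2\tau^2}\le\frac{4^{-r}}{900\Lambda^2}\le\frac{4^{-r}}{1800\Lambda}.
\]
Pool $S_0$ is also used for the anchors.
Each loss for cluster $C$ moves by at most $(\Ind_C(i)+\Ind_C(i'))/(2N)$, and these bounds sum to $1/N$ over the clusters.
The joint choice of a round's anchors is thus $(2\Lambda/(N\tau),0)$-DP.
Over $T$ rounds this adds $2T\Lambda^2/(N\tau)^2\le1/(1800\Lambda)$ to the zCDP parameter.

Put $\alpha_r=2^{-r}/10$.
We have shown that $\Pi$ is $\alpha_r^2/(9\Lambda)$-zCDP, and hence $(\alpha_r,e^{-\Lambda})$-DP, as a function of $S_r$.
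The last property is preserved when we average over the other pools.

\emph{The weights.}
Let $X$ be the first entry of $S_r$, and let $h_r(i)=n\Pr(X=i\mid\Pi)$.
The algorithm treats the entries of a pool symmetrically.
So for every function $F$ on $[n]$ that is determined by $\Pi$,
\begin{equation}\label{eq:posterior}
\EE\big[P_r[F]\mid\Pi\big]=P[h_rF].
\end{equation}
For an event $\mathcal E$ determined by $\Pi$ we have $\EE[h_r(i)\Ind_{\mathcal E}]=\Pr(\mathcal E\mid X=i)$.
By privacy, each of $\Pr(\mathcal E\mid X=i)$ and $\Pr(\mathcal E)$ is at most $e^{\alpha_r}$ times the other, plus $e^{-\Lambda}$.
Taking $\mathcal E=\{h_r(i)>e^{\alpha_r}\}$ and $\mathcal E=\{h_r(i)<e^{-\alpha_r}\}$ gives
\[
\EE(h_r(i)-e^{\alpha_r})_+\le e^{-\Lambda},\qquad\EE(e^{-\alpha_r}-h_r(i))_+\le e^{-\Lambda}.
\]
Let $w_r$ be $h_r$ clipped to $[e^{-\alpha_r},e^{\alpha_r}]$.
Then $|w_r-1|\le2^{-r}(e^{1/10}-1)\le2^{-r}/9$.
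By Markov's inequality, except with probability $2(L+1)e^{-\Lambda}/\tau\le m^2e^{-\Lambda}$,
\begin{equation}\label{eq:clip}
P\big[|h_r-w_r|\big]\le\tau\quad\text{for all }r.
\end{equation}

\emph{(S1).}
For each cluster, list the pairs made of a piece $(A,\psi)$ and a nonzero direction $\vec u\in\{\vec e_1\}\cup\{\psi(y):y\in Y\}$.
The shells are disjoint, so there are at most $2m+2$ pairs.
Fix a round, a cluster number, a position in this list, and a level $r$.
Let $V=\ip{\vec u}{\bm\xi_r}$, or $V=0$ if the position is unoccupied.
The direction is fixed before the noise is drawn, and its norm is at most $1$.
By Jensen's inequality, for all real $\lambda$,
\[
\EE e^{\lambda\EE[V\mid\Pi]}\le\EE e^{\lambda V}\le\exp\big(\lambda^24^r\tau^2/(4\Lambda)\big).
\]
Thus $|\EE[V\mid\Pi]|\le2^r\tau$ except with probability $2e^{-\Lambda}$.
Since $\vec z_r$ is part of $\Pi$, equation \eqref{eq:posterior} gives
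\[
\ip{\vec u}{\vec z_r-P[h_r\Ind_A\psi]}=\EE[V\mid\Pi].
\]
Together with \eqref{eq:clip}, this proves (S1) for the listed directions, and so for all of $K_\psi$ by convexity.
The union bound costs $2kT(L+1)(2m+2)e^{-\Lambda}\le kTm^2e^{-\Lambda}$.

\emph{(S2).}
Some index has loss zero, so the normalizing sum in the choice of $l$ is at least $1$.
Hence $\EE\exp(\Lambda\loss_l(P_0)/\tau)\le m^2+1$.
The function $\loss_l$ is convex and is determined by $\Pi$.
By Jensen's inequality and \eqref{eq:posterior}, the same bound holds with $P_0$ replaced by the distribution $i\mapsto h_0(i)/n$.
The loss of that distribution is therefore at most $\tau$, except with probability $(m^2+1)e^{-\Lambda}$.
With \eqref{eq:clip} this gives (S2).
The union bound costs at most $2kTm^2e^{-\Lambda}$.
\end{proof}

\subsubsection{Anchors and pieces}

From here on, assume the conclusions of Lemmas~\ref{lem:pilot} and~\ref{lem:pools}.

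\begin{lemma}\label{lem:anchor}
If a cluster $C$ has mass $p\ge10\tau$, mean $\vec c$ and variance $\sigma^2$, then its anchor satisfies $\|\vec a-\vec c\|\le15\sigma$.
\end{lemma}

\begin{proof}
Write $p(C\cap B)$ for the mass of the points of $C$ in a ball $B$.
For every index $l'$,
\begin{equation}\label{eq:chi}
\big|P[w_0\chi_{l'}]-\big(p(C\cap B_{l'})-p/2\big)\big|\le p/18 .
\end{equation}
The set $G=\{i\in C:\|\vec v_i-\vec c\|\le3\sigma\}$ has mass at least $8p/9$ by Chebyshev's inequality.
By (P1), some pilot point $\vec a^\circ$ is within $9\sigma$ of $\vec c$.
All of $G$ is then within $12\sigma$ of $\vec a^\circ$.
Let $B_{l^\circ}$ be a largest listed ball with center $\vec a^\circ$ and radius at most $12\sigma$.
By (P2), the part of $G$ outside this ball has mass less than $\tau$.
So \eqref{eq:chi} gives $P[w_0\chi_{l^\circ}]\ge p/3-\tau>2\tau$.

By (S2), the chosen index has $l\le l^\circ$, so $B_l$ has radius at most $12\sigma$.
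By (S2) and \eqref{eq:chi}, also $p(C\cap B_l)\ge4p/9-2\tau>p/9$.
Hence $B_l$ contains a point of $G$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:piece}
On a piece $(A,\psi)$ with $q=p(A)$, the output of Algorithm~\ref{alg:piece} is within distance $7(L+1)\min\{q,\sqrt{q\tau}\}$ of $P[\Ind_A\psi]$.
\end{lemma}

\begin{proof}
Property (S1) with $r=0$ and $\vec u=\vec e_1$ gives $|\tilde q-q|\le q/9+4\tau$.
If $\tilde q<20\tau$, then $q<27\tau$.
The error is then at most $q\le\sqrt{27q\tau}$, which suffices.

Otherwise $4\tau\le\tilde q/5$.
This gives $q\le1.35\,\tilde q$ and $\tilde q\le1.4\,q$, and in particular $q\ge\tau$.
Put $w_{-1}=0$, $\bm\omega_{-1}=\vec0$, and $\bm\nu_r=P[(w_r-w_{r-1})\Ind_A\psi]$.
Then
\[
\vec z_r-\vec z_{r-1}=\bm\nu_r+(\bm\omega_r-\bm\omega_{r-1}).
\]
For every $r\ge0$ we have $|w_r-w_{r-1}|\le\frac{10}92^{-r}$.
By (P3), $\bm\nu_r$ is within distance $\frac{20}9\sqrt{q\tau}$ of
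\[
\tfrac{10}92^{-r}qK_\psi\subseteq2^{1-r}\tilde qK_\psi .
\]
By (S1), every $\vec u\in2^{1-r}\tilde qK_\psi$ satisfies
\[
|\ip{\vec u}{\bm\omega_r-\bm\omega_{r-1}}|\le2^{1-r}\tilde q\cdot3\cdot2^r\tau=6\tilde q\tau .
\]
Lemma~\ref{lem:proj} now shows that the $r$-th projection has squared distance at most $5q\tau+24\tilde q\tau\le39q\tau$ from $\bm\nu_r$.
Finally, $\sum_r\bm\nu_r=P[w_L\Ind_A\psi]$, which is within $2^{-L}q/9\le\sqrt{q\tau}/9$ of $P[\Ind_A\psi]$.
The total error is at most $(\sqrt{39}(L+1)+1/9)\sqrt{q\tau}\le7(L+1)\sqrt{q\tau}$, and $\sqrt{q\tau}\le q$.
\end{proof}

\subsubsection{Proof of the main bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By minimality, $L=O(\log b)$ and $1/\tau=O(b\log^3b)$.
The number of samples is $m+(L+1)N$, which is of the stated order.
By \eqref{eq:budget}, Lemmas~\ref{lem:pilot} and~\ref{lem:pools} both apply with probability at least $1-\delta$.

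Fix a round and a cluster $C$ with mass $p\ge1/b$, mean $\vec c$, variance $\sigma^2$ and anchor $\vec a$.
Define
\[
\vec g=\frac1n\sum_{i\in C}(\vec v_i-\vec a)=p(\vec c-\vec a),\qquad
W^2=\frac1n\sum_{i\in C}\|\vec v_i-\vec a\|^2,\qquad q_s=p(C\cap H_{\vec a,s}).
\]
Lemma~\ref{lem:anchor} gives $W^2=p(\sigma^2+\|\vec a-\vec c\|^2)\le(16\sigma)^2p$.
Also $\sum_s4^sq_s\le4W^2$.

\emph{Bound for $\|\widehat{\vec g}-\vec g\|$.}
A shell that misses $Y$ has $q_s<\tau$ by (P2).
Its implicit estimate $\vec0$ therefore also obeys the bound of Lemma~\ref{lem:piece}.
Summing over all shells,
\[
\|\widehat{\vec g}-\vec g\|\le14(L+1)\sum_{s\in\mathbb Z}2^s\min\{q_s,\sqrt{q_s\tau}\}.
\]
The sum vanishes if $W=0$.
Otherwise we split it into three ranges.
\begin{itemize}[nosep]
\item The terms with $2^s\le W$ contribute at most $2W\sqrt\tau$.
\item The $L$ terms with $W<2^s\le2^LW$ contribute at most $2W\sqrt{L\tau}$, by Cauchy--Schwarz.
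\item The remaining terms contribute at most $\sum_s4^sq_s/(2^LW)\le4W\sqrt\tau$.
\end{itemize}
So the sum is at most $8W\sqrt{L\tau}$.
With $\eta=(L+1)^{3/2}\sqrt{\tau/p}$, we get $\|\widehat{\vec g}-\vec g\|\le1792\,\eta p\sigma$.

\emph{Bound for $|\widehat p-p|$.}
The choice of $L$ gives $\eta\le2^{-12}/\sqrt{bp}\le2^{-12}$.
Lemma~\ref{lem:piece}, applied to $(C,\psi_*)$, gives $|\widehat p-p|\le14\eta p\le p/2$.

\emph{Conclusion.}
Combining these bounds with Lemma~\ref{lem:anchor},
\[
\|\widehat{\vec c}-\vec c\|=\frac{\|\widehat{\vec g}-\vec g+(p-\widehat p)(\vec c-\vec a)\|}{\widehat p}
\le2(1792+14\cdot15)\,\eta\sigma\le\frac{\sigma}{\sqrt{bp}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
In an admissible round, every $p_j\ge1/k_C\ge1/b$.
Theorem~\ref{thm:main} gives $\sum_jp_j\|\vec c_j-\widehat{\vec c}_j\|^2\le\sum_j\sigma_j^2/b\le k_C\phi/b$.
It also gives $\|\vec c_j-\widehat{\vec c}_j\|^2\le p_j\sigma_j^2/(bp_j^2)\le k_C^2\phi/b$.
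\end{proof}

\section{Quantum lower bound}\label{sec:lower}

We now show that the bounds above cannot be improved by more than logarithmic factors, even by algorithms that choose their queries as the rounds proceed.

\subsection{Computational model}

As in \cite{CRS25}, a quantum query applies the map $|i\rangle|0\rangle\mapsto|i\rangle|\vec v_i\rangle$ or its inverse.
We use only that a query has the form $\sum_i|i\rangle\langle i|\otimes U_i$, where $U_i$ depends on $\vec v_i$ alone.
Registers are finite-dimensional, and the caller's centers are supplied for free.
The algorithm may keep a quantum state between rounds and may divide its queries among the rounds in any way.
Its cost is the worst-case total number of queries.

\subsection{Core primitives}

The first tool is the standard fingerprinting identity \cite{SU15,BSU17}.

\begin{lemma}\label{lem:fp}
Let $\theta$ be uniform on $[-1,1]$.
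Given $\theta$, let $(u_i)_{i\in I}$ be finitely many independent signs with mean $\theta$.
Every real function $F$ of these signs satisfies $\EE[F\sum_{i\in I}(u_i-\theta)]=2\EE[\theta F]$.
\end{lemma}

\begin{proof}
Differentiating $\prod_i(1+\theta u_i)/2$ gives $\EE[F\sum_i(u_i-\theta)\mid\theta]=(1-\theta^2)\frac{d}{d\theta}\EE[F\mid\theta]$.
Now integrate by parts.
\end{proof}

A classical fingerprinting argument uses the fact that an algorithm knows nothing about rows it has not read.
A quantum query touches every row, so we use the following substitute.

\begin{lemma}\label{lem:junta}
Let $u_1,\dots,u_M$ be independent random variables with finite ranges.
Let $\Phi$ be a sum of vector-valued functions that each depend on at most $Q$ of them, and suppose $\EE\|\Phi\|^2=1$.
Let $\Delta_i$ be the total variation distance between the law of $u_i$ and its law after reweighting by $\|\Phi\|^2$.
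Then $\frac1M\sum_i\Delta_i\le\sqrt{Q/M}$.
\end{lemma}

\begin{proof}
Let $\EE_i$ denote averaging over $u_i$.
The Efron--Stein components $\Phi_S=\prod_{i\in S}(I-\EE_i)\prod_{i\notin S}\EE_i\,\Phi$ are orthogonal, sum to $\Phi$, and vanish for $|S|>Q$.
Therefore
\[
\sum_i\EE\|\Phi-\EE_i\Phi\|^2=\sum_S|S|\,\EE\|\Phi_S\|^2\le Q .
\]
Fix $i$, and put $\rho=\EE[\|\Phi\|^2\mid u_i]^{1/2}$, so that $\EE\rho^2=1$.
The number $\rho_0=\EE[\|\EE_i\Phi\|^2\mid u_i]^{1/2}$ does not depend on $u_i$.
The triangle inequality in $L^2$ gives $\operatorname{Var}\rho\le\EE(\rho-\rho_0)^2\le\EE\|\Phi-\EE_i\Phi\|^2$.
Moreover,
\[
\Delta_i^2=\tfrac14\big(\EE|\rho^2-1|\big)^2\le\tfrac14\EE(\rho-1)^2\,\EE(\rho+1)^2=1-(\EE\rho)^2=\operatorname{Var}\rho .
\]
Hence $\sum_i\Delta_i^2\le Q$, and Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{Hard instance and main result}

\begin{theorem}\label{thm:lower}
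Let $T\ge1$ and $\phi\ge10^4\varepsilon^2$.
Consider algorithms that, for every data set and every caller whose rounds are $(\phi,k_C)$-admissible, meet the stated guarantee in all $T$ rounds with probability at least $9/10$.
The following bounds hold for suitable $n$ and $d$, polynomial in $k_C$, $T$ and $\phi/\varepsilon^2$.
\begin{enumerate}[label=(\alph*)]
\item If $k$ is even and $k_C=k$, a quantum algorithm needs $\Omega(\sqrt T\,k\phi/\varepsilon^2)$ queries for \eqref{eq:weighted}.
\item If $k_C\ge k\ge3$ are integers, a randomized classical algorithm needs $\Omega(\sqrt T\,k_C\phi/\varepsilon^2)$ queries for \eqref{eq:weighted}, and $\Omega(\sqrt T\,k_C^2\phi/\varepsilon^2)$ queries for \eqref{eq:max}.
\end{enumerate}
\end{theorem}

Repeating every row equally often gives the same bounds for arbitrarily large $n$.

\paragraph{The data.}
Fix an even $k$ and an integer $D\ge1$.
There are $J=kD/2$ groups, indexed by $G=(l,a)\in[k/2]\times[D]$.
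Each has $\lceil\sqrt T\rceil$ items, for a total of $M=J\lceil\sqrt T\rceil$.
Item $i$ has an independent uniform pad $\pi_i\in\{\pm1\}^T$.
Take orthonormal vectors $\vec o$, $(\vec e_a)_{a\in[D]}$ and $(\vec e_{it})_{i\in[M],t\in[T]}$.
An item $i$ in group $(l,a)$ contributes the two data points
\[
l\vec o\pm\vec r_i,\qquad\text{where}\quad\vec r_i=\vec e_a+\frac1{\sqrt T}\sum_{t\in[T]}\pi_{it}\vec e_{it}.
\]

\paragraph{The caller.}
Each item has a score, starting at $Z_{i0}=0$.
Item $i$ is \emph{active} in round $t$ if $|Z_{i,t-1}|<10\sqrt T$.
In round $t$ the caller does the following.
\begin{enumerate}
\item For each group $G$, draw $\theta_{Gt}$ uniformly from $[-1,1]$, and draw independent signs $u_{it}$ with mean $\theta_{Gt}$ for $i\in G$. Set $x_{it}=u_{it}$ for active items and $x_{it}=1$ for the others.
\item Set $y_{it}=\pi_{it}x_{it}$ and $\vec y_t=M^{-1/2}\sum_iy_{it}\vec e_{it}$. Submit the centers $l\vec o\pm\vec y_t$ for $l\in[k/2]$.
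\item For $G=(l,a)$, let $\widehat{\vec c}$ be the answer for the center $l\vec o+\vec y_t$. Let $f_{Gt}$ be $D\ip{\widehat{\vec c}}{\vec e_a}$, clipped to $[-1,1]$.
\item For active $i\in G$, set $Z_{it}=Z_{i,t-1}+f_{Gt}(u_{it}-\theta_{Gt})$. Leave the other scores unchanged.
\end{enumerate}

The sign of $\ip{\vec r_i}{\vec y_t}$ is $x_{it}$.
So the cluster of $l\vec o\pm\vec y_t$ consists of the points $l\vec o\pm x_{it}\vec r_i$, with $i$ ranging over the groups $(l,\cdot)$.
All clusters have the same size, and $\|\vec r_i\|^2=2$, so every round is $(2,k)$-admissible.
Let $\bar x_{Gt}$ and $\bar u_{Gt}$ denote averages over the group $G$.
The true update of $l\vec o+\vec y_t$ has coordinate $\bar x_{Gt}/D$ along $\vec e_a$.
It follows that
\begin{equation}\label{eq:decode}
\frac1J\sum_G(f_{Gt}-\bar x_{Gt})^2\le2D\cdot\frac1k\sum_j\|\vec c_j-\widehat{\vec c}_j\|^2 .
\end{equation}

\subsection{Proof of main lower bound}

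\begin{lemma}\label{lem:core}
Suppose that on this instance a quantum algorithm makes at most $Q$ queries and, with probability at least $8/9$, achieves $\frac1k\sum_j\|\vec c_j-\widehat{\vec c}_j\|^2\le1/(5000D)$ in all rounds.
Then $Q\ge M/400^2$.
\end{lemma}

\begin{proof}
Let $\beta=\frac1M\sum_i\Pr(|Z_{iT}|\ge10\sqrt T)$.
This bounds the expected fraction of inactive items in every round.

\emph{Accuracy forces a large total score.}
Fix $G$ and $t$.
Condition on the pads, the earlier rounds, and the draws for the other groups in round $t$.
The remaining draws influence $f_{Gt}$ only through the signs of the active items of $G$.
Apply Lemma~\ref{lem:fp} to the conditional mean of $f_{Gt}$ given these signs.
Since $\EE[\theta_{Gt}\bar u_{Gt}]=1/3$, we obtain
\[
\EE\sum_{i\in G}(Z_{it}-Z_{i,t-1})=2\EE[\theta_{Gt}f_{Gt}]\ge\tfrac23-2\EE|f_{Gt}-\bar u_{Gt}| .
\]
By \eqref{eq:decode}, the average of $\EE|f_{Gt}-\bar x_{Gt}|$ over the groups is at most $1/50+2/9$.
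The average of $\EE|\bar x_{Gt}-\bar u_{Gt}|$ is at most $2\beta$.
Summing over groups and rounds,
\begin{equation}\label{eq:large}
\EE\sum_iZ_{iT}\ge JT(0.18-4\beta).
\end{equation}

\emph{Few queries reveal little about a typical item.}
Fix complete sequences $y=(y_{it})$ and $f=(f_{Gt})$.
Consider the probability that the algorithm produces $f$ when the pads are $\pi$ and it is fed the messages $y$.
For each sequence of measurement outcomes, the unnormalized final state results from at most $Q$ queries interleaved with linear maps that do not depend on $\pi$.
Expand each query as a sum over rows, and concatenate the states for all outcome sequences that yield $f$.
This writes the probability as $\|\Phi_{y,f}(\pi)\|^2$, where $\Phi_{y,f}$ is a sum of functions of at most $Q$ pads each.

Now condition on $\theta=(\theta_{Gt})$.
The sequences $u_i=(u_{it})_t$ are then independent.
The sequence $x_i=(x_{it})_t$ is a function of $u_i$ and $f$.
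Given $(u,y,f)$, exactly one choice of pads is consistent with the caller's rule, namely $\pi_{it}=y_{it}\,x_{it}(u_i,f)$.
Therefore
\[
\Pr(u,y,f\mid\theta)=\Pr(u\mid\theta)\,2^{-MT}\,\big\|\Phi_{y,f}\big((y_{it}\,x_{it}(u_i,f))_{i,t}\big)\big\|^2 .
\]
For fixed $(y,f)$, the $i$-th pad in this expression depends only on $u_i$.
So the law of $u$ given $(\theta,y,f)$ is a reweighting of the kind in Lemma~\ref{lem:junta}.

Let $u_i'$ be a fresh copy of $u_i$ drawn given $\theta$.
Let $\Delta_i$ be the total variation distance between $(\theta,f,u_i)$ and $(\theta,f,u_i')$.
Averaging Lemma~\ref{lem:junta} over $(\theta,y,f)$ gives
\[
\Delta:=\frac1M\sum_i\Delta_i\le\sqrt{Q/M}.
\]

\emph{Comparing the two bounds.}
The score $Z_{iT}$ is a function of $(\theta,f,u_i)$, bounded in absolute value by $10\sqrt T+2\le12\sqrt T$.
Evaluate this function at $(\theta,f,u_i')$ instead.
Given $(\theta,f)$, the result is the last term of a martingale with mean zero and variance at most $T$.
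By Chebyshev's inequality, its absolute value is at least $10\sqrt T$ with probability at most $1/100$.
Hence
\[
\beta\le\tfrac1{100}+\Delta,\qquad\EE\sum_iZ_{iT}\le24\sqrt T\,M\Delta\le48JT\Delta .
\]
With \eqref{eq:large} this gives $52\Delta\ge0.14$, so $\Delta\ge1/400$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Rescale so that $\phi=2$, and take $D=\lfloor\phi/(10^4\varepsilon^2)\rfloor\ge1$.
Then $\varepsilon^2\le1/(5000D)$, and Lemma~\ref{lem:core} gives $Q=\Omega(kD\sqrt T)$.

(b) Take the instance with two clusters, and call its $2M$ rows the \emph{core}.
Add $(k_C-2)M$ rows located at $k-2$ distant points, with at least $M$ rows at each.
The caller submits these points as the other centers.
Permute all $n=k_CM$ rows uniformly at random.
Every round is $(4/k_C,k_C)$-admissible, so we rescale the parameters to have $\phi=4/k_C$.
Take $D=\lfloor\phi/(10^4\varepsilon^2)\rfloor$ for \eqref{eq:weighted}, and $D=\lfloor k_C\phi/(2\cdot10^4\varepsilon^2)\rfloor$ for \eqref{eq:max}.
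In either case the guarantee implies that the two core centers have average squared error at most $1/(5000D)$.

Suppose a classical algorithm reads at most $Q\le n/2$ distinct rows.
Given the past, each new row belongs to the core with probability at most $2M/(n/2)=4/k_C$.
By Markov's inequality, it reads more than $400Q/k_C$ core rows with probability at most $1/100$.
We obtain an algorithm for the core by simulating the permutation and the added rows, and aborting beyond this limit.
It succeeds with probability at least $0.89\ge8/9$.
Lemma~\ref{lem:core} gives $Q=\Omega(k_CM)$, which also holds if $Q>n/2$.
Since $M\ge D\sqrt T$, both claims follow.
\end{proof}

\section{Outlook}

The one-step guarantee of \cite{CRS25} can be maintained through $T$ adaptive iterations for a factor $\tilde O(\sqrt T)$ more samples, with no further assumption on the data.
For balanced clusters in high dimension, quantum queries save at most logarithmic factors on the guarantee \eqref{eq:weighted}.

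Several questions remain.
Our lower bound uses an adversarial caller, so a smaller bound may hold for the caller that simply feeds each output back in.
The hard instance also has large dimension, and we have not determined the cost for fixed $d$.
Finally, it would be useful to have a version of Algorithm~\ref{alg:round} whose arithmetic cost and constants are close to those of a mini-batch step.

\begin{thebibliography}{AHMW26}\small
\bibitem[AHMW26]{AHMW26} N. Alon, S. Hanneke, S. Moran, T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336.
\bibitem[BBC+01]{BBC01} R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. J. ACM, 2001.
\bibitem[BBNS19]{BBNS19} J. B{\l}asiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. SODA 2019.
\bibitem[BCM+20]{BCM20} R. Bassily, A. Cheu, S. Moran, A. Nikolov, J. Ullman, Z. S. Wu. Private query release assisted by public data. ICML 2020.
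\bibitem[BDMN05]{BDMN05} A. Blum, C. Dwork, F. McSherry, K. Nissim. Practical privacy: the SuLQ framework. PODS 2005.
\bibitem[BNS+16]{BNS16} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC 2016.
\bibitem[BS16]{BS16} M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016. arXiv:1605.02065.
\bibitem[BSU17]{BSU17} M. Bun, T. Steinke, J. Ullman. Make up your mind: the price of online queries in differential privacy. SODA 2017.
\bibitem[CDLT25]{CDLT25} A. Cornelissen, J. F. Doriguello, A. Luongo, E. Tang. Do you know what $q$-means? QTML 2025. arXiv:2308.09701.
\bibitem[CHJ22]{CHJ22} A. Cornelissen, Y. Hamoudi, S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. STOC 2022.
\bibitem[CK26]{CK26} A. Carmel, R. Krauthgamer. Coresets for $k$-means: when does uniform sampling suffice? arXiv:2610.31491.
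\bibitem[CRS+25]{CRS25} T. Chen, A. Ray, A. Seshadri, D. Herman, B. Bach, P. Deshpande, A. Som, N. Kumar, M. Pistoia. Provably faster randomized and quantum algorithms for $k$-means clustering via uniform sampling. arXiv:2504.20982.
\bibitem[DFH+15]{DFH15} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.
\bibitem[FS17]{FS17} V. Feldman, T. Steinke. Generalization for adaptively-chosen estimators via stable median. COLT 2017.
\bibitem[Gil08]{Gil08} M. B. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
\bibitem[GLL+26]{GLL26} E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699.
\bibitem[GLS+26]{GLS26} R. Gaucher, E. Linder, A. Smith, J. Ullman, L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615.
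\bibitem[HLHP24]{HLHP24} J. Huang, L. Lewis, H.-Y. Huang, J. Preskill. Predicting adaptively chosen observables in quantum systems. arXiv:2410.15501.
\bibitem[HU14]{HU14} M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS 2014.
\bibitem[JLN+20]{JLN20} C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, M. Shenfeld. A new analysis of differential privacy's generalization guarantees. ITCS 2020.
\bibitem[KLLP19]{KLLP19} I. Kerenidis, J. Landman, A. Luongo, A. Prakash. q-means: a quantum algorithm for unsupervised machine learning. NeurIPS 2019.
\bibitem[Llo82]{Llo82} S. Lloyd. Least squares quantization in PCM. IEEE Trans. Inf. Theory, 1982.
\bibitem[LS02]{LS02} J. Langford, J. Shawe-Taylor. PAC-Bayes \& margins. NeurIPS 2002.
\bibitem[MT07]{MT07} F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
\bibitem[NSV16]{NSV16} K. Nissim, U. Stemmer, S. Vadhan. Locating a small cluster privately. PODS 2016.
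\bibitem[NTZ13]{NTZ13} A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.
\bibitem[Sch23]{Sch23} G. Schwartzman. Mini-batch $k$-means terminates within $O(d/\epsilon)$ iterations. ICLR 2023.
\bibitem[Scu10]{Scu10} D. Sculley. Web-scale $k$-means clustering. WWW 2010.
\bibitem[SU15]{SU15} T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT 2015.
\bibitem[Tar08]{Tar08} G. Tardos. Optimal probabilistic fingerprint codes. J. ACM, 2008.
\end{thebibliography}

\appendix

\section{Useful facts}

\subsection{Differential privacy}

Let $\mathcal M$ be a randomized map on tuples, and let $S,S'$ range over tuples that differ in one entry.
The map is \emph{$(\alpha,\beta)$-DP} if $\Pr(\mathcal M(S)\in\mathcal E)\le e^\alpha\Pr(\mathcal M(S')\in\mathcal E)+\beta$ for all events $\mathcal E$.
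It is \emph{$\rho$-zCDP} if, for all $\gamma>1$, the R\'enyi divergence of order $\gamma$ between $\mathcal M(S)$ and $\mathcal M(S')$ is at most $\gamma\rho$.

\begin{imptheorem}[{\cite[Propositions 1.3 and 1.4, Lemmas 2.3 and 2.5]{BS16}}]\label{thm:dp}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item If $\|F(S)-F(S')\|\le\Delta$ always, then $F(S)+\mathcal N(\vec0,s^2\vec I)$ is $\Delta^2/(2s^2)$-zCDP.
\item An $(\alpha,0)$-DP map is $\alpha^2/2$-zCDP.
\item The zCDP parameters add under adaptive composition.
\item A $\rho$-zCDP map is $(\rho+2\sqrt{\rho\Lambda},e^{-\Lambda})$-DP for every $\Lambda>0$.
\end{enumerate}
\end{imptheorem}

\subsection{Gaussian shifts and projections}

The first lemma is a case of the Donsker--Varadhan inequality.
The second is the basic inequality for least squares.

\begin{lemma}\label{lem:shift}
If $F$ is bounded and measurable and $\vec g\sim\mathcal N(\vec0,\vec I)$, then $\EE F(\vec x+\vec g)\le\|\vec x\|^2/2+\log\EE e^{F(\vec g)}$ for every $\vec x$.
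\end{lemma}

\begin{proof}
A change of variables gives $\EE e^{F(\vec g)}=\EE\exp(F(\vec x+\vec g)-\ip{\vec x}{\vec g}-\|\vec x\|^2/2)$.
Apply Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:proj}
Let $K$ be compact and convex, and let $\widehat{\bm\nu}=\proj(\bm\nu+\bm\omega,K)$.
Then
\[
\|\widehat{\bm\nu}-\bm\nu\|^2\le\operatorname{dist}(\bm\nu,K)^2+4\max_{\vec u\in K}|\ip{\vec u}{\bm\omega}| .
\]
\end{lemma}

\begin{proof}
Let $\bm\nu'=\proj(\bm\nu,K)$.
Expanding $\|\bm\nu+\bm\omega-\widehat{\bm\nu}\|^2\le\|\bm\nu+\bm\omega-\bm\nu'\|^2$ gives $\|\widehat{\bm\nu}-\bm\nu\|^2\le\|\bm\nu'-\bm\nu\|^2+2\ip{\widehat{\bm\nu}-\bm\nu'}{\bm\omega}$.
\end{proof}

\section{Bounds for a complete run}

\begin{corollary}\label{cor:run}
Suppose the starting centers have cost at most $\mathcal L_0$, and let $0<\varepsilon^2\le\mathcal L_0$.
Run Algorithm~\ref{alg:round} with $T=\lceil13\mathcal L_0/\varepsilon^2\rceil$ and $b=100k_C\mathcal L_0/\varepsilon^2$.
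Use each output as the next input, and stop when $\sum_j\widehat p_j\|\widehat{\vec c}_j-\vec c_j^0\|^2\le\varepsilon^2/4$.
This reads $\tilde O(k_C\mathcal L_0^{3/2}/\varepsilon^3)$ points.
With probability at least $1-\delta$, either some round has a cluster of fewer than $n/k_C$ points, or all of the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item Every round satisfies \eqref{eq:weighted} with error $\varepsilon/10$.
\item The cost decreases in every round before the last, and the run stops within $T$ rounds.
\item The input to the last round satisfies $\sum_jp_j\|\vec c_j-\vec c_j^0\|^2\le\varepsilon^2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Work on the event of Theorem~\ref{thm:main}, and suppose no cluster is too small.
For $k$-tuples of vectors write $\|\vec x\|_p^2=\sum_jp_j\|\vec x_j\|^2$.
Decomposing each cluster about its mean, and noting that reassigning points can only lower the cost, gives
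\[
\mathcal L(\vec c^0)=\sum_jp_j\sigma_j^2+\|\vec c-\vec c^0\|_p^2,\qquad
\mathcal L(\widehat{\vec c})\le\sum_jp_j\sigma_j^2+\|\vec c-\widehat{\vec c}\|_p^2 .
\]
Assume inductively that $\mathcal L(\vec c^0)\le\mathcal L_0$.
The round is then $(\mathcal L_0,k_C)$-admissible, so $\|\vec c-\widehat{\vec c}\|_p\le\varepsilon/10$.

If the run continues, then $\widehat p_j\le3p_j/2$ gives $\|\vec c-\vec c^0\|_p\ge\varepsilon/\sqrt6-\varepsilon/10\ge0.3\varepsilon$.
The cost therefore drops by at least $0.08\varepsilon^2$.
This maintains the induction, and it cannot happen $T$ times.
If the run stops, then $\widehat p_j\ge p_j/2$ gives $\|\vec c-\vec c^0\|_p\le\varepsilon/\sqrt2+\varepsilon/10\le\varepsilon$.
\end{proof}

\end{document}
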